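# Does the Surprising Overshoot algorithm overshoot? Rankings for large Gaussian crowds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a correction for shared information go too far? The Surprising Overshoot (SO) algorithm of Peker (2023) uses meta-predictions to replace the average prediction by a quantile of the predictions. Its justification assumes that all information is either fully shared or drawn from one private source. This paper studies the algorithm in an infinite crowd of equally precise Bayesian agents whose Gaussian information comes from any number of sources, each shared to a different degree. For point predictions, the SO correction never exceeds the error of the average that one should expect given the overshoot rate. None of the five benchmarks in Peker's study has a lower mean squared error. For a binary event with prior probability 1/2, SO is underconfident. Under every proper scoring rule, it then scores at least as well as the average, the median, and probit-scale versions of minimal pivoting and knowledge-weighting. At other base rates this ranking still holds for the probability of calling the outcome correctly, but it can fail for the Brier score. A closed-form modification uses the same data, is exact when there is one private source, and extends the ranking for binary events by one further step.

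**Keywords:** Wisdom of Crowds, Judgment Aggregation, Meta-predictions, Forecast Dominance

## 1 Introduction

Forecasters who study the same question rarely hold independent evidence. Some facts are known to all of them, others are easy to pick up, and still others are barely visible to any one person. The average forecast gives too much weight to the first kind and too little to the last. One remedy is to ask each forecaster for a *meta-prediction*, an estimate of the average prediction of the others (Prelec et al., 2017; Palley and Soll, 2019). The gap between predictions and meta-predictions suggests a direction in which to move the average. The harder problem is how far to move it.

The Surprising Overshoot (SO) algorithm of Peker (2023) settles the distance by counting. If a fraction $p_z$ of the meta-predictions exceed the average prediction, it reports the $1-p_z$ quantile of the predictions. Peker justifies this rule in a linear model with one shared signal and one private source. In his coin-flip data, SO has the lowest error of six methods once the crowd exceeds 30 people. On true/false questions it clearly improves on the average and the median.

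That model leaves two things unexplained. With several partially shared sources no single quantile is right for all of them, and nothing in the argument prevents SO from correcting too much. Moreover, the probability of a binary event is typically a nonlinear function of the evidence. Peker suggests that staying within the range of the predictions protects SO from over-adjustment, but in a large crowd that range can cover every possible value.

This paper asks whether SO can over-correct. I consider infinite crowds of Bayesian agents with jointly Gaussian, exchangeable signals. The overlap in their information is otherwise arbitrary and is unknown to the aggregator. There are three main results.

1. For point predictions, SO removes a fraction between zero and one of the average's expected error given $p_z$. Its mean squared error is lowest among the six methods, with a tie against knowledge-weighting only in the noise-free model with one private source. Gaussian reporting noise of equal variance in the two reports is allowed (Theorem 1).
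2. For a binary event with prior probability 1/2 and noise-free reports, SO is underconfident. It is at least as good as the average, the median and two probit-scale pivots under every proper scoring rule. For the frequency of correct calls, this ranking holds at every base rate (Theorem 2).
3. A *Calibrated Overshoot* estimator improves on SO in the same two senses. With one private source it recovers the full-information probability. Among rules that, like SO, use only the two marginal distributions of reports, it cannot be uniformly improved at prior 1/2 (Theorem 3).

The paper contributes to the comparison of methods that use meta-predictions. Palley and Soll (2019) show that minimal pivoting improves on the average in their linear model. Rilling (2024) identifies the largest constant pivot that is never worse than the average in that model. Knowledge-weighting (Palley and Satopää, 2023) and meta-probability weighting (Martinie et al., 2020) instead reweight individuals. Their comparisons with SO have, to my knowledge, been empirical. Chen et al. (2021) recover a finite state from full belief vectors, and Kong (2024) bounds worst-case regret for signals that are independent given the outcome or ordered by refinement. Peker and Wilkening (2025) use meta-predictions to estimate a prior from which to extremize. Here the latent state is continuous and multidimensional, and each agent reports just two numbers.

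The model for binary events is an exchangeable version of the Gaussian partial information model of Satopää et al. (2016), with meta-predictions added. Ranjan and Gneiting (2010) showed that averaging calibrated forecasts produces underconfidence. I show that underconfidence survives the SO correction. The comparison across scoring rules uses the threshold representation of Schervish (1989), and Lemma 3 is a binary-outcome analogue of a dominance criterion of Krüger and Ziegel (2021) for Gaussian point forecasts.

Section 2 describes the model. Section 3 treats point predictions and Section 4 treats probabilities. Section 5 examines the limits of the results, and Section 6 concludes. All proofs are in Appendix A.

## 2 The Framework

A decision maker (DM) is interested in
$$W=\mu+\sum_{k=1}^K \xi_k ,$$
where the *sources* $\xi_k\sim N(0,v_k)$ are independent and $v_k>0$. Source $k$ has a *visibility* $\lambda_k\in[0,1]$. Agent $i$ observes $t_{ik}=\xi_k+\varepsilon_{ik}$, where the errors are independent, centered and normal with variance $v_k(1-\lambda_k)/\lambda_k$. A source with $\lambda_k=1$ is *shared*. A source with $\lambda_k=0$ is *hidden* and produces no signal. The others are *private*, and there is at least one of them. Agents know the parameters and the DM does not. I call this a *Gaussian crowd*.

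The crowd is *single-source* if all private sources have the same visibility. This is the information structure of Peker (2023) with normal signals, and the common visibility is his Bayesian weight $\omega$.

Independence of the sources is only a choice of coordinates. If $W$ and an infinite sequence of signal vectors are jointly Gaussian and exchangeable across agents, then each signal is a common vector plus independent noise. One change of coordinates diagonalizes both covariance matrices. Regressing $W$ on the common coordinates then gives the sources, with the residual as a hidden source.

Choose the unit of $W$ so that the numbers $q_k=v_k\lambda_k(1-\lambda_k)$ sum to one. Thus $q_k$ is the share of disagreement due to source $k$. Define
$$a=\sum_k q_k\lambda_k,\qquad r=\Big(\sum_k q_k\lambda_k^2\Big)^{1/2},\qquad D=\sum_k v_k(1-\lambda_k),$$
and let $U_j=\mu+\sum_k\lambda_k^j\xi_k$ for $j=1,2$. Write $u_i=E[W\mid t_i]$, and $w_i=E[u_j\mid t_i]$ for $j\neq i$.

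**Lemma 1 (Beliefs).** *Given $t_i$, we have $W\sim N(u_i,D)$ and $U_1\sim N(w_i,a)$. Given the sources, the pairs $(u_i,w_i)$ are i.i.d. normal with means $(U_1,U_2)$, variances $(1,r^2)$ and covariance $a$. Furthermore,*
$$0<r^2<a\le r<1,\qquad D\ge \frac1a,\qquad \operatorname{Var}U_1\ge\frac{a}{1-a},$$
*and $a=r$ if and only if the crowd is single-source.*

Each agent submits a prediction $x_i$ and a meta-prediction $z_i$. Except where stated, the crowd is infinite, so averages, variances and quantiles of reports are population values given the sources. With $Q$ the quantile function of predictions and $p_z$ the fraction of meta-predictions above the average prediction $\bar x$, the SO estimate is
$$x^{SO}=Q(1-p_z).$$

## 3 The SO algorithm with point predictions

### 3.1 Reports and benchmarks

In this section the DM estimates $W$ under squared error. Agents report $x_i=u_i+e_i$ and $z_i=w_i+e_i'$. The reporting errors are independent, centered and normal, with a common variance $\eta\ge0$. Let $\sigma_x$ and $\sigma_z$ be the standard deviations of the two reports across agents.

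Peker's benchmarks are the average, the median and the following three methods.

- Minimal pivoting (MP) reports $2\bar x-\bar z$.
- Knowledge-weighting (KW) reports $\sum_i\alpha_ix_i$, with weights that sum to one and satisfy $\sum_i\alpha_iz_i=\bar x$. I take the solution of least Euclidean norm, which gives $\bar x+(\bar x-\bar z)\operatorname{Cov}(x,z)/\sigma_z^2$.
- Meta-probability weighting (MPW) averages the predictions with weights proportional to $|x_i-z_i|$.

Let $\delta=U_1-U_2=\bar x-\bar z$, and define the *pivot with step $c$* as
$$P_c=U_1+c\,\delta .$$
The average and the median have step 0, and MP has step 1. Since $1-p_z=\Phi(\delta/\sigma_z)$, where $\Phi$ is the standard normal distribution function, SO is the pivot with step $\sigma_x/\sigma_z$.

**Lemma 2 (Order of steps).** *Let $\nu=a-r^2$ and $c^*=(1-a)/\nu$. Then $E[W-U_1\mid\delta]=c^*\delta$, and the mean squared error of $P_c$ is*
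$$R(c)=D-1-2c(1-a)+c^2\nu ,$$
*which is strictly decreasing on $[0,c^*]$. Moreover,*
$$1<\frac{a}{r^2}\le\frac1r\le\frac1a\le c^*. \tag{1}$$

Without noise, the three middle terms of (1) are the direct, geometric-mean and reverse regression slopes of predictions on meta-predictions. Their order is classical (Frisch, 1934). What matters here is that the best step lies beyond all three, whereas in the classical errors-in-variables problem the true slope lies between the outer two.

### 3.2 Comparison with the benchmarks

**Theorem 1.** *In every Gaussian crowd, and for every $\eta\ge0$:*

*(a) There is a constant $\alpha\in(0,1]$ such that $x^{SO}-\bar x=\alpha\,E[W-\bar x\mid p_z]$.*

*(b) Mean squared errors satisfy*
$$\mathrm{SO}\le\mathrm{KW},\qquad \mathrm{SO}<\mathrm{MP}<\mathrm{MPW},\qquad \mathrm{MP}<\text{average}=\text{median}.$$
*The first inequality is strict unless $\eta=0$ and the crowd is single-source.*

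*(c) SO lowers the mean squared error of the average by at least*
$$\sigma_x^2\left(\frac{\sigma_x}{\sigma_z}-1\right)>0 .$$
*No method can guarantee a larger reduction as a function of $\sigma_x$ and $\sigma_z$.*

The reason for (a) is easiest to see without noise. SO acts as if there were one private source of visibility $r$, the root mean square of the visibilities. The best pivot acts as if the visibility were $1/c^*$, which is their mean under weights proportional to $q_k(1-\lambda_k)$. These weights favor obscure sources. SO therefore overstates how much each agent sees, and its correction falls short.

Part (c) offers a formal counterpart to Peker's observation that disagreement helps the algorithm. For a fixed ratio $\sigma_x/\sigma_z$, the guaranteed gain is proportional to the variance of predictions. The DM can compute it before the outcome is known.

## 4 The SO algorithm with probabilistic judgments

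### 4.1 Reports and benchmarks

Now the DM forecasts the event $Y=\mathbb 1(W>0)$. Agents report without noise: $x_i=P(Y=1\mid t_i)$ and $z_i=E[x_j\mid t_i]$. By Lemma 1,
$$x_i=\Phi\!\left(\frac{u_i}{\sqrt D}\right),\qquad \bar x=\Phi\!\left(\frac{U_1}{\sqrt{D+1}}\right),\qquad z_i=\Phi\!\left(\frac{w_i}{\sqrt{D+1+a}}\right). \tag{2}$$
The crowd is *balanced* if $\mu=0$. This means that the event has probability 1/2 before any signal arrives. Shared signals may then move the common belief anywhere in $(0,1)$, and scores are averaged over them.

Let $X_i=\Phi^{-1}(x_i)$ and $Z_i=\Phi^{-1}(z_i)$ have population means $\bar X,\bar Z$ and standard deviations $\sigma_X,\sigma_Z$. For $b\ge0$, consider
$$x^{(b)}=\Phi\Big(\bar X+b\,\big(\Phi^{-1}(\bar x)-\bar Z\big)\Big). \tag{3}$$
The median prediction is $x^{(0)}$. Because $1-p_z=\Phi\big((\Phi^{-1}(\bar x)-\bar Z)/\sigma_Z\big)$, the unmodified SO algorithm is the case $b=\sigma_X/\sigma_Z$. I call $b=1$ *probit MP* and $b=\operatorname{Cov}(X,Z)/\sigma_Z^2$ *probit KW*. These two are adaptations of the benchmarks to the probit scale, on which reports are normal. Unlike the originals, they always return a probability.

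Suppose that an action costs $p$ and pays 1 if the event occurs. A DM who acts whenever a forecast $f$ exceeds $p$ earns
$$V_p(f)=E\big[(Y-p)\,\mathbb 1(f>p)\big].$$
Up to a positive affine transformation, $V_{1/2}(f)$ is the probability that $f$ falls on the correct side of 1/2. Throughout, scoring rules are finite for forecasts in $(0,1)$, and comparisons are made when the expected scores are finite. This covers the Brier and logarithmic rules.

### 4.2 Comparison with the benchmarks

Every forecast in (3), as well as the average, has the form $f(c,\tau)=\Phi(P_c/\tau)$. The next lemma compares such forecasts.

**Lemma 3 (Bolder is better while still cautious).** *Let $0\le c_1\le c_2\le1/a$ and $\tau_1\ge\tau_2>0$, and suppose that $\tau_2^2\ge R(c_2)$. Put $f_j=f(c_j,\tau_j)$. Then $V_p(f_2)\ge V_p(f_1)$ whenever $\mu(p-1/2)\le0$.*

*If $\mu=0$, then $f_2$ has a weakly higher expected score under every proper scoring rule. The inequality is strict if the rule is strictly proper and $(c_1,\tau_1)\ne(c_2,\tau_2)$.*

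**Theorem 2.** *In any Gaussian crowd, order the methods as*
$$\text{average},\quad \text{median},\quad \text{probit MP},\quad \text{probit KW},\quad \text{SO}.$$

*(a) If $\mu(p-1/2)\le0$, then $V_p$ weakly increases along this list. In particular, at every base rate, the probability of calling the outcome correctly weakly increases.*

*(b) If the crowd is balanced, the expected score weakly increases along the list under every proper scoring rule. Under a strictly proper rule every step is strict, except that probit KW and SO coincide in single-source crowds.*

*(c) If the crowd is balanced, SO is underconfident: $P(Y=1\mid x^{SO})$ is above $x^{SO}$ when $x^{SO}>1/2$, and below it when $x^{SO}<1/2$.*

*(d) At any base rate, let $A$ be an event determined by the distribution of predictions alone, and choose $p$ so that $P(x^{SO}>p)=P(A)\in(0,1)$. Then $P(Y=1,\,x^{SO}>p)\ge P(\{Y=1\}\cap A)$.*

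Part (b) means that the choice between these methods does not depend on the DM's costs. Part (d) says that no processing of the predictions alone separates true from false events better than SO does, even if it is tuned to the actual crowd. This includes every way of extremizing the average.

### 4.3 The Calibrated Overshoot estimator

Part (c) suggests that a larger correction is available. It can be found from the same data.

**Definition 1 (Calibrated Overshoot).** *Let $\omega$ be the positive root of*
$$\omega^2\sigma_X^2=\sigma_Z^2\,\big(1+\sigma_X^2+\omega\sigma_X^2\big).$$
*The Calibrated Overshoot (CO) estimate is*
$$x^{CO}=\Phi\left(\frac{(1+1/\omega)\,\bar X-(\sigma_X/\sigma_Z)\,\bar Z}{\sqrt{1-\sigma_X^2/\omega}}\right).$$
*If the denominator is zero, $x^{CO}$ is the indicator that the numerator is positive.*

The number $\omega$ is the visibility of the single-source crowd that would produce the observed dispersions. Like SO, the estimator does not need to know which meta-prediction belongs to which prediction.

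**Theorem 3.** *In every Gaussian crowd, $\sigma_X^2\le\omega<1$, so CO is well defined. Furthermore:*

*(a) In a single-source crowd, at any base rate, $x^{CO}$ is the probability of $Y=1$ given all agents' signals.*

*(b) In any Gaussian crowd, $V_p(x^{CO})\ge V_p(x^{SO})$ whenever $\mu(p-1/2)\le0$. If the crowd is balanced, CO scores weakly better than SO under every proper scoring rule, and strictly better under every strictly proper one.*

*(c) Suppose that a rule uses only the marginal distributions of predictions and meta-predictions, and that its expected Brier loss is at most that of CO in every balanced Gaussian crowd. Then it equals CO almost surely in every such crowd.*

Thus fitting a single-source model improves on SO in balanced crowds even when that model is false.

As an illustration, take $\mu=0$ and three sources of equal variance with visibilities 0.2, 0.8 and 1. Formula (7) in the appendix gives the following expected Brier losses $E(Y-f)^2$.

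| Average | Median | Probit MP | Probit KW | SO | CO |
|---|---|---|---|---|---|
| 0.112 | 0.109 | 0.092 | 0.081 | 0.078 | 0.070 |

## 5 When can the DM rely on the SO algorithm?

The restriction to balanced crowds in Theorem 2(b) cannot be dropped.

**Proposition 1.** *For every $L>0$ there is a single-source Gaussian crowd with $\mu\ne0$ in which the expected Brier loss of SO is more than $L$ times that of the average.*

In the example, the event is nearly certain and individual signals are weak. SO corrects in the right direction but remains too uncertain, and the base rate alone is a better forecast. Such crowds are close to unanimous, which is also where Peker finds the smallest gains over the average and the median. CO is exact in the example.

The restriction on noise in Theorem 1 matters as well. If the two reports have noise variances $\eta_x$ and $\eta_z$, the SO step is $\sqrt{(1+\eta_x)/(r^2+\eta_z)}$. For large enough $\eta_x$ this exceeds $2c^*$, and SO is then worse than the average. The neutral pivot of Rilling (2024), which has step 2, cannot be placed in the ranking. By Lemma 2 it is worse than SO when $\sigma_x/\sigma_z>2$, and better when $\sigma_x/\sigma_z<2\le c^*$.

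The results concern large crowds. Given the sources, reports are i.i.d. with continuous distribution functions that are strictly increasing on their support. The sample versions of the five methods in Theorem 2 therefore converge almost surely to their population values. By bounded convergence, each strict Brier comparison in that theorem holds in all sufficiently large samples, with a threshold that depends on the crowd.

Finally, agents here are equally precise, whereas KW and MPW were designed with unequal expertise in mind. Theorem 2 also makes no claim about MP, KW or MPW applied directly to probabilities. The rankings should therefore not be expected in every data set, and Rilling (2024) reports several in which KW has a lower error than SO.

## 6 Conclusion

The SO algorithm was derived for crowds with one private source of information. In large exchangeable Gaussian crowds with many sources, it errs on the side of caution. For point predictions this makes it the most accurate of the six methods in Peker's study. For balanced binary events it makes SO preferable to the average and the median under every proper scoring rule, and it leaves room for a further correction that requires no additional questions. Whether comparable guarantees hold when agents differ in precision remains open.

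# Appendices

## A Proofs

Below, $\phi$ is the standard normal density and $G$ denotes a standard normal variable.

### A.1 Lemma 1

Given $t_i$, the sources are independent and normal, with means $\lambda_kt_{ik}$ (zero if hidden) and variances $v_k(1-\lambda_k)$. Hence $u_i=\mu+\sum_k\lambda_kt_{ik}$ and $\operatorname{Var}(W\mid t_i)=D$. Also,
$$w_i=E[U_1\mid t_i]=\mu+\sum_k\lambda_k^2t_{ik},\qquad \operatorname{Var}(U_1\mid t_i)=\sum_k v_k\lambda_k^2(1-\lambda_k)=a .$$
We have $(u_i-U_1,\;w_i-U_2)=\sum_k(1,\lambda_k)\,\lambda_k\varepsilon_{ik}$ and $\operatorname{Var}(\lambda_k\varepsilon_{ik})=q_k$. This gives the distribution across agents.

The probability weights $q_k$ are carried by visibilities in $(0,1)$. Hence $0<r^2<a\le r<1$, with $a=r$ exactly when those visibilities are equal. Dropping the shared and hidden sources and applying Jensen's inequality gives
$$D\ge\sum_{q_k>0}\frac{q_k}{\lambda_k}\ge\frac1a,\qquad \operatorname{Var}U_1\ge\sum_{q_k>0}\frac{q_k\lambda_k}{1-\lambda_k}\ge\frac a{1-a}. \qquad\blacksquare$$

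### A.2 Lemma 2

The variables $W-U_1=\sum_k(1-\lambda_k)\xi_k$ and $\delta=\sum_k\lambda_k(1-\lambda_k)\xi_k$ are centered and jointly normal. Summing over the sources gives
$$\begin{aligned}
&\operatorname{Var}(W-U_1)=D-1, &&\operatorname{Var}\delta=\nu, &&\operatorname{Cov}(W-U_1,U_1)=1,\\
&\operatorname{Cov}(W,\delta)=1, &&\operatorname{Cov}(U_1,\delta)=a.
\end{aligned} \tag{4}$$
The conditional expectation and the formula for $R$ follow. The first three inequalities in (1) follow from $r^2<a\le r$. The last is $a-r^2\le a(1-a)$, which is $a^2\le r^2$. $\blacksquare$

### A.3 Theorem 1

(a) The SO step is $c=\sqrt{(1+\eta)/(r^2+\eta)}$, so $1<c\le1/r\le c^*$. The overshoot rate is a one-to-one function of $\delta$. Lemma 2 therefore gives the claim with $\alpha=c/c^*$.

(b) The KW step is $a/(r^2+\eta)>0$. Its ratio to $c$ is
$$\frac{a}{\sqrt{(1+\eta)(r^2+\eta)}}\le1,$$
with equality only when $\eta=0$ and $a=r$. Since $R$ is strictly decreasing on $[0,c^*]$, every comparison follows except the one with MPW.

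Given the sources, $d_i=x_i-z_i$ is normal with mean $\delta$ and variance $\sigma_d^2=1-2a+r^2+2\eta>0$. Its covariance with $x_i$ is $1-a+\eta$. Put $M(y)=E|y+\sigma_dG|$ and $g=M'/M$. Gaussian integration by parts gives
$$x^{MPW}=U_1+(1-a+\eta)\,g(\delta).$$
Direct integration shows that $M(y)=yM'(y)+\psi(y)$, where $\psi(y)=2\sigma_d\phi(y/\sigma_d)$. Reweighting the law of $\delta$ by $\psi$ yields a centered normal law with variance $\nu\sigma_d^2/(\sigma_d^2+\nu)$. Write $\tilde E$ for expectation under this law. Then
$$E\psi(\delta)=\sqrt{\frac2\pi}\,\frac{\sigma_d^2}{\sqrt{\sigma_d^2+\nu}},\qquad \tilde EM(\delta)=\sqrt{\frac2\pi}\,\sigma_d\sqrt{\frac{\sigma_d^2+2\nu}{\sigma_d^2+\nu}} .$$
By Jensen's inequality,
$$1-E[\delta g(\delta)]=E\psi(\delta)\;\tilde E\frac1{M(\delta)}\ge\frac{\sigma_d}{\sqrt{\sigma_d^2+2\nu}}>\frac{\sigma_d^2}{\sigma_d^2+\nu}.$$
Also $yg(y)>0$ for $y\ne0$, and $\sigma_d^2+\nu=1-a+2\eta$. So the regression coefficient $c_0$ of $x^{MPW}-U_1$ on $\delta$ satisfies
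$$0<c_0=(1-a+\eta)\frac{E[\delta g(\delta)]}{\nu}<\frac{1-a+\eta}{1-a+2\eta}\le1 .$$
The remainder $x^{MPW}-P_{c_0}$ is a function of $\delta$ that is orthogonal to $\delta$. Since $E[W-P_{c_0}\mid\delta]$ is a multiple of $\delta$, the remainder is also orthogonal to $W-P_{c_0}$. The mean squared error of MPW is therefore at least $R(c_0)>R(1)$.

(c) From $c\nu\le1-a$ we get $R(0)-R(c)\ge c(1-a)\ge c(1-r)$. From $\sigma_x^2-\sigma_z^2=1-r^2$ and $1/c\ge r$ we get
$$\sigma_x^2(c-1)=\frac{c\,(1-r^2)}{1+1/c}\le c(1-r).$$
This proves the bound, and both of its sides scale with the square of the unit of $W$.

Given any $\sigma_x>\sigma_z>0$, take $\eta=0$ and just one source, with visibility $\sigma_z/\sigma_x$ and with variance chosen to match $\sigma_x$. The entire mean squared error of the average is then $\sigma_x^2(\sigma_x/\sigma_z-1)$, so no larger reduction is possible. $\blacksquare$

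### A.4 Lemma 3

**Step 1: moments.** Let $B=\operatorname{Var}U_1$. By (4),
$$C(c):=\operatorname{Cov}(W,P_c)=B+1+c,\qquad S(c):=\operatorname{Var}P_c=B+2ca+c^2\nu .$$
So $S$ is strictly increasing. For $0\le c\le1/a$, we have $c\nu\le1-a$ by (1), and hence
$$C-S=(1-ca)+c(1-a-c\nu)\ge0. \tag{5}$$
The derivative of $C^2/S$ has the sign of $S-C(a+c\nu)$. Using $B\ge a/(1-a)$,
$$S-C(a+c\nu)=B(1-a-c\nu)-a+cr^2\ \ge\ \frac{c\,(r^2-a^2)}{1-a}\ \ge\ 0. \tag{6}$$
Thus the correlation $\rho(c)$ between $W$ and $P_c$ is positive and nondecreasing on $[0,1/a]$.

**Step 2: thresholds.** Fix $p$, and let $y=\Phi^{-1}(p)$ and $s_j=\sqrt{S(c_j)}$. The event $f_j>p$ says that the standardized $P_{c_j}$ exceeds $h_j=(\tau_jy-\mu)/s_j$. Therefore $V_p(f_j)=H(\rho(c_j),h_j)$, where
$$H(\rho,h)=P(W>0,\,G>h)-p\,P(G>h)$$
and $(W,G)$ is jointly normal with correlation $\rho$. A bivariate normal orthant probability is nondecreasing in the correlation (Slepian, 1962). Hence $H(\rho(c_1),h_1)\le H(\rho(c_2),h_1)$.

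Now fix the correlation at $\rho(c_2)$. Given $G=h$, the variable $W$ is normal with mean $\mu+\beta s_2h$ and variance $\varsigma^2$. Here $\beta=C(c_2)/S(c_2)\ge1$ by (5). Also $\varsigma^2\le R(c_2)\le\tau_2^2$, because regression minimizes squared error. Almost everywhere,
$$\partial_hH=-\phi(h)\,\big[P(W>0\mid G=h)-p\big].$$
So $H$ strictly increases in $h$ up to $h^*=(\varsigma y-\mu)/(\beta s_2)$ and strictly decreases afterwards. This remains true when $\varsigma=0$.

If $y\ge0\ge\mu$, then $h_1\ge h_2\ge h^*$. If $y\le0\le\mu$, then $h_1\le h_2\le h^*$. In both cases $H(\rho(c_2),h_1)\le H(\rho(c_2),h_2)$, which proves the first claim. If $\mu=0$, $p\ne1/2$ and the parameter pairs differ, then $h_1\ne h_2$ and the inequality is strict.

**Step 3: scoring rules.** A proper scoring rule can be written as $\Gamma(f)+\Gamma'(f)(Y-f)$, with $\Gamma$ convex and $\Gamma'$ a subgradient. The function $\Gamma$ is strictly convex if the rule is strictly proper (Gneiting and Raftery, 2007). The forecasts have continuous distributions, so they almost surely avoid the jumps of $\Gamma'$. The score of $f_2$ minus that of $f_1$ is then
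$$\int_{(0,1)}(Y-p)\,\big[\mathbb 1(f_2>p)-\mathbb 1(f_1>p)\big]\,d\Gamma'(p).$$
For each realization the integrand has constant sign, so Fubini's theorem applies when the scores are integrable. The expected difference is $\int[V_p(f_2)-V_p(f_1)]\,d\Gamma'(p)$, and Step 2 completes the proof. $\blacksquare$

For the table in Section 4.3, the arcsine formula for normal orthants gives, when $\mu=0$,
$$E\big(Y-f(c,\tau)\big)^2=\frac14+\frac1{2\pi}\left[\arcsin\frac{S}{S+\tau^2}-2\arcsin\frac{C}{\sqrt{(S+\tau^2)\operatorname{Var}W}}\right]. \tag{7}$$

### A.5 Theorem 2

By (2) and Lemma 1,
$$\bar X=\frac{U_1}{\sqrt D},\quad \sigma_X=\frac1{\sqrt D},\quad \bar Z=\frac{U_2}{\sqrt{D+1+a}},\quad \sigma_Z=\frac r{\sqrt{D+1+a}} .$$
Put
$$\kappa=\sqrt{1+\frac a{D+1}},\qquad m=b\sqrt{\frac D{D+1+a}},\qquad \gamma=1+m(\kappa-1).$$
Substitution in (3) gives
$$x^{(b)}=\Phi\left(\frac{U_1+m(\kappa U_1-U_2)}{\sqrt D}\right)=f\left(\frac m\gamma,\ \frac{\sqrt D}{\gamma}\right). \tag{8}$$
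The median, probit MP, probit KW and SO correspond respectively to the values
$$m=0<\sqrt{\frac D{D+1+a}}<\frac a{r^2}\le\frac1r ,$$
and the last inequality is an equality exactly in single-source crowds. As $m$ increases, $m/\gamma$ strictly increases and $\sqrt D/\gamma$ strictly decreases. The average is $f(0,\sqrt{D+1})$, which precedes the median $f(0,\sqrt D)$ in the same order.

It remains to check the bounds required by Lemma 3. For $m\le1/r$ we have $m/\gamma\le1/a$. Since $\kappa-1\le a/(2(D+1))$ and $a\le r$,
$$\gamma^2\le\left(1+\frac1{2(D+1)}\right)^2<1+\frac1D .$$
Consequently,
$$\tau^2=\frac D{\gamma^2}>\frac{D^2}{D+1}>D-1=R(0)\ge R(m/\gamma). \tag{9}$$
Lemma 3 applies to each consecutive pair of methods, which proves (a) and (b).

For (c), write $x^{SO}=\Phi(P_c/\tau)$, and let $\beta$ and $\varsigma$ be as in Appendix A.4. When $\mu=0$, we have $P(Y=1\mid x^{SO})=\Phi(\beta P_c/\varsigma)$, read as $\mathbb 1(P_c>0)$ if $\varsigma=0$. The claim follows from $\beta\ge1$ and from $\varsigma<\tau$, which is implied by (9).

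For (d), the distribution of predictions in a given crowd is a function of $U_1$. Since $P(Y=1\mid U_1)$ is nondecreasing in $U_1$, the best event $A$ of a given probability is an upper tail of $U_1$. The event $x^{SO}>p$ is an upper tail of $P_c$ with the same probability, and $\rho(c)\ge\rho(0)$ by (6). Slepian's inequality gives the result. $\blacksquare$

### A.6 Theorem 3

The equation defining $\omega$ is equivalent to
$$\frac{\omega^2}{D+1+\omega}=\frac{r^2}{D+1+a}. \tag{10}$$
The left side is strictly increasing in $\omega>0$. It is at most the right side at $\omega=r$, because $a\le r$. It exceeds the right side at $\omega=1$, because $r^2<a$ and $r<1$. Hence $r\le\omega<1$. In particular, $\sigma_X^2=1/D\le a\le\omega$.

Let $e=1-r/\omega\in[0,1)$. By (10), $(1-e)^2=(D+1+a)/(D+1+\omega)$. Therefore
$$e\le1-(1-e)^2=\frac{\omega e+r-a}{D+1+\omega},$$
which rearranges to
$$e\,(D+1)\le r-a. \tag{11}$$
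Put $\hat\gamma=1+1/\omega-1/r=(r-e)/r$. By (11), $a/r\le\hat\gamma\le1$. Substituting the formulas of Appendix A.5 in Definition 1 gives
$$x^{CO}=f(\hat c,\hat\tau),\qquad \hat c=\frac1{r-e},\qquad \hat\tau=\frac{\sqrt{D-1/\omega}}{\hat\gamma}.$$

(a) In a single-source crowd, $a=r=\omega$ and $e=0$. Then $P_{\hat c}=\mu+\sum_{\lambda_k>0}\xi_k$, and $\hat\tau^2=D-1/\omega$ is the total variance of the hidden sources. The signals of the infinite crowd reveal exactly the sources with $\lambda_k>0$, so $x^{CO}$ is the stated conditional probability.

(b) Suppose first that $\hat\tau=0$. Then $1/D=\omega\ge r\ge a\ge1/D$, so the crowd is single-source. By (a), $x^{CO}=Y$ almost surely, and the claims are immediate.

Now let $\hat\tau>0$. I verify the conditions of Lemma 3, with SO as the first forecast and CO as the second. Let $\gamma=1+(\kappa-1)/r>1$ be the value in (8) for SO.

First, (11) gives
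$$\frac1{r\gamma}<\frac1r\le\hat c\le\frac1a .$$

Second, Theorem 1(c) with $\eta=0$ gives $R(1/r)\le D-1/r$. Hence
$$R(\hat c)\le R(1/r)\le D-\frac1r\le D-\frac1\omega\le\hat\tau^2 .$$

Third, we need $\hat\tau\le\sqrt D/\gamma$. By (10), $\kappa=(1-e)\sqrt{1+\omega/(D+1)}$. Using $r=(1-e)\omega$,
$$\gamma-\hat\gamma=\frac{\kappa-(1-e)}r=\frac{\sqrt{1+\omega/(D+1)}-1}{\omega}\le\frac1{2(D+1)} .$$
By (11), $e\le1/(D+1)$, so
$$\hat\gamma\ge\frac ar>r=(1-e)\,\omega\ge\frac{\omega D}{D+1}.$$
Combining the last two displays,
$$\frac\gamma{\hat\gamma}\le1+\frac1{2\omega D}\le\left(1-\frac1{\omega D}\right)^{-1/2},$$
which is the required inequality. Lemma 3 now gives (b).

(c) In a Gaussian crowd the two marginal distributions are determined by $(\bar X,\bar Z,\sigma_X,\sigma_Z)$. In a balanced single-source crowd, (a) shows that CO is the almost surely unique minimizer of expected Brier loss. The rule must therefore agree with CO there.

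Take any other balanced crowd, with its values of $D$ and $\omega$. Construct a balanced single-source crowd from:

- a private source with visibility $\omega$ and variance $1/(\omega(1-\omega))$;
- a hidden source with variance $D-1/\omega$;
- a shared source with variance 1.

By (10), it has the same $\sigma_X$ and $\sigma_Z$. In this crowd $(\bar X,\bar Z)$ has a positive density on the plane. So, at these dispersions, the rule equals CO for Lebesgue-almost every $(\bar X,\bar Z)$. The original crowd has two distinct private visibilities, so its $(\bar X,\bar Z)$ also has a density. The claim follows. $\blacksquare$

### A.7 Proposition 1

Take just one source, with visibility $\lambda$ and variance $v=1/(\lambda(1-\lambda))$. Then $a=r=\lambda$ and $D=1/\lambda$. Write $\xi_1=\sqrt v\,G$ and set $\mu=s\sqrt v$ with $s>0$, so that $Y=\mathbb 1(s+G>0)$. By (2) and (8),
$$\bar x=\Phi\left(\frac{s+\lambda G}{\sqrt{1-\lambda^2}}\right),\qquad x^{SO}=\Phi\left(\frac{\gamma s+\kappa G}{\sqrt{1-\lambda}}\right),$$
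where $\kappa^2=1+\lambda^2/(1+\lambda)$ and $\gamma=1+(\kappa-1)/\lambda$.

As $\lambda\to0$, both $\kappa$ and $\gamma$ tend to 1. By bounded convergence, the expected Brier losses of the average and of SO tend to $\Phi(s)\Phi(-s)$ and $E\big[\Phi(-|s+G|)^2\big]$ respectively.

As $s\to\infty$, the first limit is $\exp(-s^2/2+o(s^2))$. Restricting the second to the event $s/3\le s+G\le s/3+1$ bounds it below, for large $s$, by
$$\Phi(-s/3-1)^2\,\phi(2s/3)=\exp\big(-s^2/3+o(s^2)\big).$$
Choose $s$ so that the ratio of the two limits exceeds $L$, and then take $\lambda$ small enough. $\blacksquare$
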